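# Identifying Confounded Causal Effects from Independent Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under hidden confounding, observational data generally do not determine the effect of an intervention. In high-dimensional linear models, independence of causal mechanisms reveals how strong the confounding is, but not the effect itself. We show that nonlinearity can remove this limitation, and determine exactly when it does. We keep the model of Janzing and Schölkopf (2018) for the causes and the confounder. The outcome is an unknown function of both, in generic orientation and subject only to a regularity condition. Along subsequences, every such mechanism has an asymptotic normal form. For each normal form we compute the minimax error for the interventional distribution and give a necessary and sufficient condition for it to vanish. We then construct an estimator that attains this error without knowing the mechanism. It also recovers the confounding strength, whether or not the effect is identifiable.

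## 1 Introduction

Regression describes how an outcome $y$ varies with observed variables $x$. To predict what happens when $x$ is changed, one needs the interventional distribution instead. The two can differ as soon as a hidden variable $z$ acts on both $x$ and $y$.

Suppose, for example, that $x$ records thousands of metabolite concentrations and $y$ measures the severity of a disease. Diet, medication and many other unrecorded factors influence both. It is useful to learn that half of the observed association is spurious. To design a treatment, however, one has to know which half.

Independence of causal mechanisms has so far answered only the first question in this setting. Janzing and Schölkopf (2018) study the model $x=Mz$, $y=\beta^Tx+\alpha^Tz+\varepsilon$ with independent isotropic vectors $\alpha,\beta$. Regression returns the single vector $\beta+M^{+T}\alpha$. Its two summands are oriented differently relative to the covariance of $x$, so their relative size can be inferred. Rendsburg et al. (2022) estimate this confounding strength consistently. They also point out that the assumption gives access to scalar summaries but not to $\beta$.

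Now replace the outcome by $y=\tanh(\beta^Tx)+\alpha^Tz+\varepsilon$. The regression function then depends on a plane that contains one purely causal and one purely spurious direction, and the covariance tells them apart. A general mechanism has no such distinguished directions, and may let all causes interact with all confounders. We show that the idea nevertheless extends to general mechanisms. Our contributions are the following:

- We reduce every regular mechanism to a function of asymptotically Gaussian polynomial features. The covariance of $x$ reveals how much of each feature is causal.
- We derive the exact minimax error for the interventional distribution and characterize when it is zero. For additive confounding, the only obstruction is a pair of isolated Gaussian terms of equal degree, one causal and one spurious. The linear model is the simplest example.
- We construct an estimator that attains this error and recovers the confounding strength. If the features have degree at most $K$, it needs $n\gg d^K$ samples in dimension $d$, which is optimal in general.

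Section 2 reviews related work and Section 3 introduces the model and tools. Section 4 derives the normal form, the lower bound and the identifiability criterion. Section 5 presents the estimator, and Section 6 discusses the scope of the results.

## 2 Related work

Generic orientation was proposed as a criterion for the causal direction by Janzing et al. (2010), and extended to general group actions by Besserve et al. (2018). Janzing and Schölkopf (2017) use it to quantify a scalar confounder, and Liu and Chan (2018) detect one from a first spectral moment. Janzing and Schölkopf (2018) and Rendsburg et al. (2022) treat multivariate confounders. Janzing (2019) and Vankadara et al. (2022) reduce the causal risk by regularization, which does not remove the bias. To our knowledge, no earlier result in this line recovers the causal effect under confounding of constant strength.

Other approaches identify effects from different assumptions. Hoyer et al. (2008) use non-Gaussian sources. Wang and Blei (2019) adjust for factors estimated from many causes, and D'Amour (2019) shows that this does not give nonparametric identification in general. Kong et al. (2022) obtain identification in a parametric model with a binary outcome. Spectral deconfounding (Ćevid et al., 2020) and related nonlinear methods (Wang and Shah, 2025; Nava et al., 2026) exploit confounders that load densely on the causes. In our model the causes are Gaussian, their spectrum has no spikes, and the confounder has at least as many dimensions as they do.

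Our normal form adapts the decomposition of Gaussian polynomials into nearly Gaussian ones due to De and Servedio (2014); see also Kane (2012) and Herry et al. (2024). It parallels the representation of rotatable random functionals by Kallenberg (1995). The subspace $\mathcal S(\psi)$ below is a graded version of the central subspace from sufficient dimension reduction (Li, 1991).

## 3 Preliminaries

### 3.1 The nonlinear confounded model

We consider the structural equations
$$z\sim\mathcal N(0,I_l),\qquad x=Mz,\qquad y=f(Ux,Vz,\varepsilon).\tag{1}$$
Here $M\in\mathbb R^{d\times l}$ has rank $d$, the matrices $U,V$ are rotations, and $\varepsilon$ is independent noise. We write $\Sigma=MM^T$ and $w=\Sigma^{-1/2}x$. The measurable mechanism $f$ may change with $d$. All of $f,M,U,V$ are unknown, and we observe $n$ independent copies of $(x,y)$.

We take $y\in[0,1]$. A real outcome is first passed through the normal distribution function $\Phi$. The linear model corresponds to $f(u,v,\varepsilon)=\Phi\big((\|\beta\|u_1+\|\alpha\|v_1+\varepsilon)/\sqrt d\big)$.

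Let $\phi(y)=\mathbf 1\{y\le\cdot\}\in\mathcal Y:=L^2[0,1]$. Distribution functions form a compact convex subset $\mathcal C$ of the unit ball of $\mathcal Y$. Put $F(u,v)=\mathbb E_\varepsilon\phi(f(u,v,\varepsilon))$. For fixed $U,V$, the observational and interventional distribution functions are
$$F^{\rm obs}(x)=\mathbb E[F(Ux,Vz)\mid x],\qquad F^{\rm do}(x)=\mathbb E_{z'}F(Ux,Vz'),$$
where $z'$ is an independent copy of $z$.

**Definition 1 (Causal risk and confounding strength).** The causal risk of an estimator is $R(\hat F)=\mathbb E\|\hat F(x)-F^{\rm do}(x)\|^2$, averaged over $U,V$, the sample and a fresh $x$. The confounding strength is
$$\zeta=\frac{\mathbb E_x\|F^{\rm obs}-F^{\rm do}\|^2}{\operatorname{Var}_xF^{\rm do}+\mathbb E_x\|F^{\rm obs}-F^{\rm do}\|^2}.$$

This is the ratio of Janzing and Schölkopf (2017), with conditional distributions in place of regression vectors.

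### 3.2 Basic tools from Gaussian analysis

For a symmetric tensor $T$ of order $k\ge1$, let $h_T(w)$ be the Hermite polynomial with leading term $\langle T,w^{\otimes k}\rangle/\sqrt{k!}$. For standard Gaussian $w$ we have $\mathbb E\,h_Th_{T'}=\langle T,T'\rangle$, where tensors of different orders count as orthogonal. For a list of tensors, $h_T$ denotes the list of polynomials.

A flattening of $T$ is the matrix obtained by splitting its indices into two nonempty groups. Let $\|T\|_{\rm fl}$ be the largest operator norm of a flattening, and $0$ if $k=1$. A bounded sequence of tensors of fixed order is *diffuse* if $\|T\|_{\rm fl}\to0$. Applying matrices of bounded operator norm to the indices preserves this property.

**Theorem 2 (Nualart and Peccati, 2005; Peccati and Tudor, 2005).** *If $T_1,\dots,T_N$ are diffuse symmetric tensors whose Gram matrix converges to $C$, then $h_T(w)$ converges to $\mathcal N(0,C)$ in law and with all moments.*

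This is Theorems 5.2.7 and 6.2.3 of Nourdin and Peccati (2012). Their contraction condition holds because $\|T\otimes_rT\|\le\|T\|_{\rm fl}\|T\|$ for $0<r<k$. Moments converge by hypercontractivity, which makes all $L^p$ norms with $2\le p<\infty$ equivalent on polynomials of bounded degree, uniformly in the dimension.

Our limits are functions of a sequence $g=(g_i)$ of independent standard Gaussians. Let $\mathcal G=\ell^2$ with basis $(e_i)$, and write $g(t)=\sum t_ig_i$. A square-integrable $\mathcal Y$-valued function $\psi(g)$ has a Hermite expansion with symmetric coefficients $\psi_m\in\mathcal G^{\otimes m}\otimes\mathcal Y$, normalized so that $\|\psi\|^2:=\mathbb E\|\psi(g)\|^2=\sum\|\psi_m\|^2$.

For an operator $B$, let $\Gamma(B)$ act on $\psi_m$ by $B^{\otimes m}$. If $g,g'$ are standard and jointly Gaussian with $\mathbb E[g'g^T]=B$, then Mehler's formula (Janson, 1997, Chapter 4) states that
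$$\mathbb E[\psi(g)\mid g']=(\Gamma(B)\psi)(g').\tag{2}$$
We write $\Pi_{\mathcal T}$ for the orthogonal projection onto $\mathcal T$.

## 4 Asymptotic behavior of the observational and interventional distributions

Unless stated otherwise, $u$ and $v$ are independent and uniform on the spheres of radii $\sqrt d$ and $\sqrt l$ in $\mathbb R^d$ and $\mathbb R^l$.

**Assumption 3.** As $d\to\infty$, the following hold.

- **(A1)** $U\in SO(d)$ and $V\in SO(l)$ are independent and Haar distributed.
- **(A2)** $l/d\to\tilde\gamma\in[1,\infty)$.
- **(A3)** The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. Their empirical distribution converges to a law $\nu$ that is not a point mass. Units are chosen so that $\operatorname{Tr}\Sigma=d$.
- **(A4)** (i) $\mathbb E\|F(\rho u,\rho'v)-F(u,v)\|^2\to0$ uniformly over $|\rho-1|,|\rho'-1|\le d^{-1/4}$. (ii) For every $\epsilon>0$ there is a $k$ such that, for large $d$, $F(u,v)$ is within $\epsilon$ in mean square of a polynomial of degree at most $k$.

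Assumptions (A1)–(A3) are the counterparts of those of Rendsburg et al. (2022). Some anisotropy is necessary: if $M=I$, exchanging the first two arguments of $f$ leaves the law of the data unchanged.

Part (i) of (A4) says that the mechanism does not amplify the tiny relative fluctuations of $\|x\|$ and $\|z\|$, which rotations cannot randomize. Part (ii) holds whenever $f$ is Lipschitz in $(u,v)$ with a dimension-free constant. Indeed, finitely many coordinates of $\mathcal Y$ approximate $\mathcal C$, and the Laplacian eigenvalues of degree $k$ on these spheres are at least $k/2$. Thus (A4) covers networks of any width and depth with normalized inputs and bounded Lipschitz constant. It also covers fixed Lipschitz functions of finitely many coordinates.

### 4.1 Every mechanism has a normal form

Let $\mathcal H_{ab}$ be the space of polynomials that are harmonic and homogeneous of degree $a$ in $u$ and of degree $b$ in $v$. Each element equals $h_H(u,v)$ for a symmetric tensor $H$ of order $a+b$ on $\mathbb R^{d+l}$. A *feature* of type $(a,b)$ and degree $a+b\ge1$ is a sequence in $\mathcal H_{ab}$ with diffuse tensor. It is *causal* if $b=0$. By homogeneity, Theorem 2 and hypercontractivity also hold for these polynomials on the spheres.

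A *test function* is a $\mathcal Y$-valued function of finitely many coordinates that is either a polynomial or bounded and Lipschitz.

**Definition 4 (Normal form).** Let $\xi=(\xi_i)$ be countably many asymptotically orthonormal features. We say that $F$ has the normal form $\psi$, and write $F\simeq\psi(\xi)$, if every test function $\chi$ satisfies
$$\mathbb E\|F-\chi(\xi)\|^2\to\|\psi-\chi\|^2.\tag{3}$$
The types $(a_i,b_i)$ of the features are part of the normal form.

By Theorem 2 and the triangle inequality, it suffices to find test functions $\chi_N\to\psi$ with $\lim_N\limsup_d\mathbb E\|F-\chi_N(\xi)\|^2=0$. Projecting these onto $\mathcal C$ shows that $\psi$ takes values in $\mathcal C$.

**Lemma 5 (Existence of a normal form).** *Every sequence of mechanisms that satisfies (A4) has a subsequence with a normal form.*

*Proof.* Take all limits along a free ultrafilter. Bounded sequences in $\mathcal H_{ab}$, modulo null sequences, then form a Hilbert space $\mathcal H^*_{ab}$. Call a sequence of functions on the spheres *representable* if, for every finite $p$, fixed polynomials in finitely many features approximate it arbitrarily well in limiting $L^p$ norm. Representable sequences form an algebra by Hölder's inequality.

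We show by induction on $a+b$ that all of $\mathcal H^*_{ab}$ is representable. Let $\mathcal D$ be the closed span of the $\mathcal H_{ab}$-components of products $p_1p_2$, where $p_1,p_2$ are bounded sequences of harmonics whose types are nonzero and add up to $(a,b)$. On the spheres, such a component equals $p_1p_2$ minus harmonics of lower degree. By induction and hypercontractivity, every element of $\mathcal D$ is therefore representable.

Now let $h_H\perp\mathcal D$. For such products, $\mathbb E[h_Hp_1p_2]$ is asymptotically a fixed positive multiple of $\langle H,H_1\otimes H_2\rangle$, where $H_1,H_2$ are the tensors of $p_1,p_2$. All these inner products therefore tend to zero. The top singular vectors of a flattening of $H$ are contractions of $H$, so they are sums of boundedly many harmonic tensors of pure type. Hence $\|H\|_{\rm fl}\to0$, and $h_H$ is itself a feature. This completes the induction.

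By (A4)(ii) and compactness of $\mathcal C$, there are $\mathcal Y$-valued polynomials $\chi_N$ in features that approximate $F$ within $1/N$. Orthonormalize the countably many features involved within each $\mathcal H^*_{ab}$. Then pass to a subsequence along which the countably many inner products, flattening norms and approximation errors converge to their ultrafilter limits. By Theorem 2, $\chi_N(g)$ is Cauchy in $L^2$. Its limit is the required $\psi$. ∎

Assuming a normal form, like assuming a limiting spectrum, thus only amounts to selecting a subsequence.

### 4.2 The covariance matrix reveals the type of a feature

Let $P_{ab}$ project $\mathcal G$ onto the coordinates of type $(a,b)$, and let $\mathcal G_k$ consist of the coordinates of degree $k$. Define
$$P=\sum_aP_{a0},\qquad A=\sum_{a,b}\tilde\gamma^{-b/2}P_{ab},\qquad \psi^{\rm obs}=\Gamma(A)\psi,\qquad \psi^{\rm do}=\Gamma(P)\psi=\Gamma(P)\psi^{\rm obs}.$$
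For each degree $k$ and $\lambda=(\lambda_1,\dots,\lambda_k)$, put
$$q_a(\lambda)=\binom ka^{-1}\sum_{|I|=a}\prod_{j\in I}\lambda_j,\qquad Q(\lambda)=\sum_{a=0}^kq_a(\lambda)P_{a,k-a}.$$
We write $\mathbb E_\lambda$ for the expectation over $\lambda\sim\nu^{\otimes k}$, so that $\mathbb E_\lambda q_a=1$. For a continuous symmetric function $\omega(\lambda)$, the operator $\omega(\Sigma)$ multiplies each entry of a tensor, written in the eigenbasis of $\Sigma$, by $\omega$ of the corresponding $k$ eigenvalues.

**Proposition 6 (Observed features).** *Let Assumption 3 hold and $F\simeq\psi(\xi)$. There are symmetric tensors $S_i$ of order $a_i+b_i$ on $\mathbb R^d$, depending on $U,V$ and diffuse uniformly in them, with the following limits in probability.*

1. *For indices of equal degree, $\langle S_i,\omega(\Sigma)S_j\rangle\to\mathbb E_\lambda[\omega(\lambda)\langle e_i,Q(\lambda)e_j\rangle]$.*
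2. *For every test function, $\mathbb E_x\|F^{\rm obs}(x)-\chi(h_S(w))\|^2\to\|\psi^{\rm obs}-\chi\|^2$. The same holds for $F^{\rm do}$ and $\psi^{\rm do}$.*

The proof is in Appendix A. Each type thus has its own spectral profile $q_a$. For $k=1$ these are the two profiles $1$ and $\lambda$ that underlie the linear theory.

### 4.3 The causal effect is identifiable unless its features are merged

A closed subspace of $\mathcal G$ is *graded* if it is the orthogonal sum of its intersections with the $\mathcal G_k$. Let $\mathcal S(\psi)$ be the smallest graded subspace on which $\psi$ depends, in the sense that $\Gamma(\Pi_{\mathcal S(\psi)})\psi=\psi$. Explicitly, contract each $\psi_m$ with all elements of $\mathcal G^{\otimes(m-1)}\otimes\mathcal Y$, split the resulting vectors by degree, and take the closed span.

Since $A$ has dense range and is invertible on each $\mathcal G_k$, this description gives
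$$\mathcal S(\psi^{\rm obs})\cap\mathcal G_k=A\big(\mathcal S(\psi)\cap\mathcal G_k\big).\tag{4}$$

For a graded subspace $\mathcal T$, define the self-adjoint operator $W_{\mathcal T}$, block diagonal in the degree, by
$$\langle c,W_{\mathcal T}c\rangle=\|Pc\|^2-\mathbb E_\lambda\inf_{t\in\mathcal T\cap\mathcal G_k}\|Pc-t\|^2_{Q(\lambda)},\qquad c\in\mathcal G_k,\tag{5}$$
where $\|t\|_Q^2=\langle t,Qt\rangle$. Taking $t=0$ shows that $0\preceq W_{\mathcal T}\preceq P$. The operator measures how much of a causal feature can be reconstructed from the features in $\mathcal T$. With $W=W_{\mathcal S(\psi^{\rm obs})}$, put
$$R^*(\psi)=\|\psi^{\rm do}\|^2-\langle\psi^{\rm do},\Gamma(W)\psi^{\rm do}\rangle.\tag{6}$$

**Theorem 7 (Lower bound and identifiability criterion).** *Assume (A1)–(A3), and let $\psi$ be any $\mathcal C$-valued normal form.*

1. *There are classes $\mathcal M_d$ of mechanisms such that every sequence from them satisfies (A4) and has normal form $\psi$, and*
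$$\liminf_{d\to\infty}\ \inf_{\hat F}\ \sup_{f\in\mathcal M_d}R(\hat F)\ge R^*(\psi).$$
*This holds even for estimators that know $\psi$, $M$ and the exact observational distribution.*
2. *$R^*(\psi)=0$ if and only if*
$$\mathcal S(\psi^{\rm do})\subseteq\mathcal S(\psi).\tag{7}$$

*Proof.* The first statement is proved in Appendix B. It uses features with independent Gaussian coefficients, for which $P-W$ is a limiting posterior covariance.

For the second, $0\preceq W\preceq I$ gives $W^{\otimes m}\preceq W\otimes I^{\otimes(m-1)}$. By symmetry, $R^*=0$ if and only if every $\psi^{\rm do}_m$ lies in $\ker(I-W)^{\otimes m}\otimes\mathcal Y$. The norms $\|\cdot\|_{Q(\lambda)}$ on $\mathcal G_k$ are uniformly equivalent to the Euclidean norm, so (5) gives $\ker(I-W)=\mathcal S(\psi^{\rm obs})\cap P\mathcal G$. Since $A$ is the identity on $P\mathcal G$, this equals $\mathcal S(\psi)\cap P\mathcal G$ by (4). The claim follows because $\mathcal S(\psi^{\rm do})\subseteq P\mathcal G$ always holds. ∎

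Theorem 10 below attains $R^*$, so (7) is necessary and sufficient for identifiability. The criterion does not involve $\nu$ or $\tilde\gamma$. It fails only when a relevant causal feature enters the mechanism solely through a sum with noncausal features of the same degree.

The linear model with $\alpha,\beta\neq0$ is such a case. There $\mathcal S(\psi)$ is a line that mixes the two coordinates. On the causal coordinate, $W$ equals $\int\lambda^2/(\lambda+\theta)\,d\nu<1$, where $\theta$ is the ratio of the prior variances of $\alpha$ and $\beta$.

In contrast, let $f$ be a fixed Lipschitz function of $(u_1,\dots,u_r,v_1,\dots,v_s)$ and noise. If the law of its output is not invariant under translations along any line in $\mathbb R^{r+s}$, then $\mathcal S(\psi)$ is the whole space and (7) holds.

For additive confounding the criterion can be made explicit. Given a real normal form $\varphi$, let $\mathcal N(\varphi)=\mathcal S(\varphi-g(\varphi_1))$ be the space of features that enter nonlinearly. We say that $\varphi$ has an *isolated term of degree $k$* if the degree-$k$ component of $\varphi_1$ is not in $\mathcal N(\varphi)$. This is a Gaussian summand of degree $k$ that appears nowhere else in $\varphi$.

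**Corollary 8 (Additive confounding).** *Let $y=\Phi(f^x(Ux)+f^z(Vz)+\varepsilon)$ with standard normal $\varepsilon$. Let $f^x,f^z$ satisfy (A4) and have real normal forms $\varphi^x,\varphi^z$ in features of types $(a,0)$ and $(0,b)$, respectively. Then $R^*=0$ if and only if there is no degree at which both have an isolated term.*

*In particular, if $f^x(u)=\sigma(u_1)$ for a Lipschitz function $\sigma$ that is not affine, then $R^*=0$ for every such $f^z$.*

The proof of Lemma 5 provides these normal forms whenever $f^x,f^z$ are bounded in mean square.

*Proof.* A location family determines its location. Hence $\psi$ is an injective function of $\varphi^x+\varphi^z$, and $\psi^{\rm do}$ is an injective function of $\varphi^x$.

Let $\beta_k$ be the degree-$k$ part of $\varphi^x_1$ orthogonal to $\mathcal N(\varphi^x)$, and define $\alpha_k$ from $\varphi^z$ in the same way. For $m\ge2$, contracting $\varphi^x_m+\varphi^z_m$ with purely causal or purely noncausal tensors isolates either summand. Therefore
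$$\mathcal S(\psi)=\mathcal N(\varphi^x)\oplus\mathcal N(\varphi^z)\oplus\overline{\operatorname{span}}\{\beta_k+\alpha_k\},\qquad \mathcal S(\psi^{\rm do})=\mathcal N(\varphi^x)\oplus\overline{\operatorname{span}}\{\beta_k\}.$$
So (7) holds exactly when, for every $k$, one of $\beta_k,\alpha_k$ vanishes. In the special case, $\mathcal N(\varphi^x)$ contains the only causal coordinate, and all $\beta_k$ vanish. ∎

## 5 An optimal estimator for the causal effect

### 5.1 An estimator for general mechanisms

The estimator learns the features of the regression function, reads their types from the covariance matrix, and keeps their causal parts.

**Definition 9 (Feature estimator).** Fix $K,D\in\mathbb N$ and $\delta>0$. Inverses are pseudo-inverses where necessary.

1. **Whiten.** Compute the sample covariance $\hat\Sigma$ from the first half of the data, and put $\hat w=\hat\Sigma^{-1/2}x$.

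2. **Fit.** A *frame* is a list $T$ of $N\le D$ orthonormal symmetric tensors of orders between $1$ and $K$, with $\|T_j\|_{\rm fl}\le\delta$. Let $p_\mu$, $|\mu|\le D$, be the orthonormal Hermite polynomials on $\mathbb R^N$. Let $\hat c_\mu$ be the average of $\phi(y)\,p_\mu([h_T(\hat w)])$ over the second half, where $[\cdot]$ clips each coordinate at $\pm1/\delta$. Choose a frame that maximizes $\sum_\mu\|\hat c_\mu\|^2-N/D$, and put $\hat\psi=\sum_\mu\hat c_\mu p_\mu$.

3. **Read the types.** For each order $k$, with $j,j'$ ranging over the tensors of that order, solve
$$\langle T_j,q_b(\hat\Sigma)T_{j'}\rangle=\sum_{a=0}^k\hat{\mathbb E}_\lambda[q_aq_b]\,(\hat C_a)_{jj'},\qquad b=0,\dots,k,\tag{8}$$
for matrices $\hat C_0,\dots,\hat C_k$. Here $\hat{\mathbb E}_\lambda$ uses the spectral distribution of $\hat\Sigma$. Let $\hat P$ be block diagonal, with block $\hat C_k$ for order $k$.

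4. **Filter.** For each order, put $\Omega=q_k\hat C_k(\sum_aq_a\hat C_a)^{-1}$ and $T_j^\circ=\sum_{j'}\Omega_{jj'}(\hat\Sigma)T_{j'}$. Let $G$ be the Gram matrix of the list $T^\circ$.

With $\eta\sim\mathcal N(0,I_N)$, the outputs are
$$\hat F(x)=\operatorname{proj}_{\mathcal C}\mathbb E_\eta\,\hat\psi\big(h_{T^\circ}(\hat w)+(I-G)_+^{1/2}\eta\big),\qquad \hat\zeta=\frac{\langle\hat\psi,(I-\Gamma(\hat P))\hat\psi\rangle}{\operatorname{Var}\hat\psi},$$
where $\hat\zeta$ is clipped to $[0,1]$ and $0/0=0$.

**Theorem 10 (The feature estimator is optimal).** *Let Assumption 3 hold, and let the mechanisms be any sequence with normal form $\psi$. For each $K$, let $n/d^K\to\infty$. Then*
$$\limsup_{K,D\to\infty}\ \limsup_{\delta\to0}\ \limsup_{d\to\infty}\ R(\hat F)\le R^*(\psi).$$
*In particular, the interventional distribution is recovered whenever (7) holds. If $\psi$ is not constant, then $\mathbb E|\hat\zeta-\zeta|$ tends to zero in the same iterated limit. If $\mathcal S(\psi)$ involves only degrees up to $K$, both statements hold with this $K$ fixed.*

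The proof is in Appendix C. Its main step shows that the penalty forces the fitted features into $\mathcal S(\psi^{\rm obs})$. They then inherit the profiles of Proposition 6, although they were chosen from the data. The end of Appendix B shows that the condition $n/d^K\to\infty$ cannot be weakened in general.

### 5.2 A spectral estimator for index models

For linear features, a subspace estimate and one eigendecomposition replace the search over frames. Moreover, only the causal weights have to be generic, and $x$ may have noise of its own.

Let $(x,c)$ be jointly Gaussian and centered, with $\operatorname{Cov}(c)=I_s$ and $\Sigma$ as in (A3). Let $y=f(B^Tx,c,\varepsilon)$, where $B\in\mathbb R^{d\times r}$ is drawn with independent $\mathcal N(0,1/d)$ entries and $r,s$ are fixed. Put $\mathcal A=\operatorname{ran}(\Sigma^{-1}\operatorname{Cov}(x,c))$. The law of $y$ given $x$ depends only on the projection of $x$ onto $\mathcal E=\operatorname{ran}B+\mathcal A$.

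**Proposition 11 (Recovering the causal weights).** *Suppose the compression of $\Sigma-I$ to $\mathcal A$ has no eigenvalue in $(-\kappa,\kappa)$, for a fixed $\kappa>0$. Let $n/d\to\infty$, and let $\hat{\mathcal E}$ satisfy $\|\Pi_{\hat{\mathcal E}}-\Pi_{\mathcal E}\|=O_P(\epsilon_d)$ with $\epsilon_d\to0$. Compress $\hat\Sigma-I$ to $\hat{\mathcal E}$, and let $\hat{\mathcal B}$ be spanned by the eigenvectors with eigenvalues in $(-\kappa/2,\kappa/2)$. Then*
$$\|\Pi_{\hat{\mathcal B}}-\Pi_{\operatorname{ran}B}\|=O_P\big(\epsilon_d+\sqrt{d/n}+d^{-1/2}\big).$$
*The law of $y$ given $B^Tx$ is within average total variation $O_P(d^{-1/2})$ of the interventional law.*

*Proof.* Let $E$ be an orthonormal basis of $\mathcal A$. Since $\operatorname{Tr}(\Sigma-I)=0$, the matrices $B^TB-I$, $B^TE$, $B^T(\Sigma-I)B$ and $B^T(\Sigma-I)E$ have mean zero and entries of variance $O(1/d)$. Up to $O_P(d^{-1/2})$, the compression of $\Sigma-I$ to $\mathcal E$ is therefore $0\oplus E^T(\Sigma-I)E$. The first claim follows from $\|\hat\Sigma-\Sigma\|=O_P(\sqrt{d/n})$ and the Davis–Kahan theorem.

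Likewise, $\operatorname{Cov}(B^Tx,c)=O_P(d^{-1/2})$. By Pinsker's inequality, the law of $(B^Tx,c)$ is within $O_P(d^{-1/2})$ of the product of its marginals. This gives the second claim. ∎

In model (1) the eigenvalue condition is automatic. The compression converges to $\big((\int\lambda^{-1}d\nu)^{-1}-1\big)I$, which is negative definite by Jensen's inequality.

One choice of $\hat{\mathcal E}$ is inverse regression (Li, 1991). The operator $\Sigma^{-1}\mathbb E[x\otimes\phi(y)]$ has range in $\mathcal E$, and its empirical version has error $O_P(\sqrt{d/n})$. If it has $\dim\mathcal E$ singular values bounded away from zero, this gives $\epsilon_d=\sqrt{d/n}$ in polynomial time.

## 6 Discussion

Independence of causal mechanisms carries more information than the linear model suggests. For every regular nonconstant mechanism it determines the confounding strength. It also determines the whole interventional distribution, unless relevant causal features are merged with spurious ones, and (6) gives the exact cost of such a merger.

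The results have several limits. The general estimator involves an exhaustive search, and its guarantee is an iterated limit without a rate. The lower bound concerns all mechanisms with a given normal form, so a particular mechanism with known finer structure may be easier. Finally, we rely on Gaussian causes and on isotropy in the given coordinates of $x$. Extending the criterion to non-Gaussian causes remains open.

## A Proof of Proposition 6

Put $J=\Sigma^{-1/2}M$, so that $JJ^T=I$ and $w=Jz$. Let $Z$ be the matrix with $Zz=(Ux,Vz)$. For $\xi_i=h_{H_i}$ of type $(a,b)$ and degree $k$, define
$$H_i'=(Z^T)^{\otimes k}H_i,\qquad S_i=(l/d)^{b/2}J^{\otimes k}H_i'.$$
Both are diffuse uniformly in $U,V$, because $Z$ and $J$ have bounded operator norm.

**Profiles.** By uniform approximation, we may assume that $\omega$ is a symmetric polynomial. The quantity $\langle S_i,\omega(\Sigma)S_j\rangle$ is an $O(1)$-Lipschitz function of $(U,V)$ in Frobenius norm. Such functions have variance $O(1/d)$ (Meckes, 2019, Theorem 5.17).

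Its mean is a bilinear form in $(\xi_i,\xi_j)$ that is invariant under $SO(d)\times SO(l)$. For $d\ge3$, the spaces $\mathcal H_{ab}$ are inequivalent and absolutely irreducible representations of this group. By Schur's lemma, the mean is zero for different types and a multiple of $\langle H_i,H_j\rangle$ for equal types.

We compute the multiple on the unit element $u_1\cdots u_av_1\cdots v_b$. For this element, $S=\sqrt{k!}\operatorname{sym}(r_1\otimes\dots\otimes r_k)$. The first $a$ vectors are $\Sigma^{1/2}$ applied to distinct rows of $U$, and the others are $\sqrt{l/d}\,J$ applied to distinct rows of $V$. In probability,
$$r_j^T\Sigma^mr_{j'}\to\mathbf 1\{j=j'\}\int\lambda^{m+\mathbf 1\{j\le a\}}\,d\nu.$$
Only the identity permutation survives in the symmetrization. The multiple therefore tends to $\mathbb E_\lambda[\omega\,\lambda_1\cdots\lambda_a]=\mathbb E_\lambda[\omega q_a]$, which proves the first statement.

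Without the factors $\sqrt{l/d}$ and $J$, the same argument gives $\langle H_i',H_j'\rangle\to\mathbf 1\{i=j\}$. Below we apply Theorem 2 along subsequences on which these limits hold almost surely.

**Substitution.** Averaged over $U,V$, the directions of $Ux$ and $Vz$ are uniform, independent of each other and independent of $z$. Let $u,v$ be these directions, scaled to the spheres. The ratios $\|x\|/\sqrt d$ and $\|z\|/\sqrt l$ are $1+O(d^{-1/2})$ in every $L^p$. By (A4)(i) and homogeneity, $F(Ux,Vz)-F(u,v)$ and $\xi_i(Ux,Vz)-\xi_i(u,v)$ tend to zero in mean square.

As a polynomial in $z$, $\xi_i(Ux,Vz)$ has top Hermite component $h_{H_i'}(z)$. Both have second moment tending to one, so their difference tends to zero by orthogonality. For bounded Lipschitz test functions we obtain
$$\mathbb E\|F(Ux,Vz)-\chi(h_{H'}(z))\|^2\to\|\psi-\chi\|^2.\tag{9}$$

**Observational distribution.** Let $z''$ be a copy of $z$ that is conditionally independent of it given $x$. We have $\mathbb E[h_{H_i'}(z)\mid x]=(d/l)^{b_i/2}h_{S_i}(w)$. By Theorem 2, the triple $(h_{H'}(z),h_{H'}(z''),h_S(w))$ converges to
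$$\big(Ag+(I-A^2)^{1/2}g',\ Ag+(I-A^2)^{1/2}g'',\ g\big),$$
with independent standard $g,g',g''$. For any test function $\chi'$,
$$\mathbb E_x\big\|\mathbb E[\chi(h_{H'}(z))\mid x]-\chi'(h_S)\big\|^2=\mathbb E\big\langle\chi(h_{H'}(z))-\chi'(h_S),\ \chi(h_{H'}(z''))-\chi'(h_S)\big\rangle,$$
where $U,V$ are held fixed. By (2), this tends in probability to $\|\Gamma(A)\chi-\chi'\|^2$. Now let $\chi\to\psi$, and use (9) and the fact that conditional expectation is a contraction.

**Interventional distribution.** Let $v'$ be an independent copy of $v$. The pair $(\xi(u,v),\xi(u,v'))$ converges to a standard Gaussian pair with cross-covariance $P$. The same two-copy identity gives
$$\mathbb E_vF(u,v)\simeq\psi^{\rm do}(\xi),\tag{10}$$
and $\psi^{\rm do}$ involves only causal features. By (A4)(i), $F^{\rm do}(x)-\mathbb E_vF(u,v)\to0$ in mean square. For causal features, $h_{H_i'}(z)=h_{S_i}(w)$. Approximating $\psi^{\rm do}$ by test functions of the causal coordinates and applying Theorem 2 finishes the proof. ∎

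## B Proof of the lower bound in Theorem 7

**A prior on mechanisms.** For each index $i$ of type $(a,b)$ and degree $k$, take an independent array $G_i$ of standard Gaussians and put
$$\xi_i'(u,v)=d^{-a/2}l^{-b/2}\langle G_i,u^{\otimes a}\otimes v^{\otimes b}\rangle.$$
Let $\xi_i$ consist of the monomials of $\xi_i'$ without repeated variables. Then $\xi_i\in\mathcal H_{ab}$ and $\mathbb E(\xi_i'-\xi_i)^2=O(1/d)$. By the law of large numbers, the $\xi_i$ are asymptotically orthonormal in probability.

Every flattening of $G_i$ has expected operator norm $O(d^{(k-1)/2})$. Deleting entries does not increase this expectation, by Jensen's inequality, and symmetrization costs a constant. Hence the $\xi_i$ are diffuse in probability.

For $s\in\mathcal G_k$, write $\xi'[s]=\sum_is_i\xi_i'$. Choose an orthonormal basis $s_1,s_2,\dots$ of $\mathcal S(\psi)$ whose elements have pure degree, padded with zeros if it is finite. Choose Lipschitz maps $\chi_N:\mathbb R^N\to\mathcal C$ with $\chi_N(g(s_1),\dots,g(s_N))\to\psi$ in $L^2$. Define
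$$F=\chi_N(\xi'[s_1],\dots,\xi'[s_N]),$$
and let $f$ be its quantile transform.

For fixed $N$, (A4)(i) holds in probability by homogeneity. By Theorem 2, so does (3) with $\psi$ replaced by its $N$-th approximation. If $N=N_d\to\infty$ slowly enough, then (A4)(i) and (3) hold in probability for $\psi$ itself and a countable dense set of test functions.

A diagonal argument now gives events of probability tending to one on which all these errors, and those in diffuseness and orthonormality, are bounded by deterministic null sequences. Let $\mathcal M_d$ consist of the mechanisms in these events. Every sequence from $\mathcal M_d$ has normal form $\psi$. It satisfies (A4)(ii) because polynomials are dense in Gaussian $L^2$.

Estimators may be assumed to take values in $\mathcal C$, so the loss is bounded. It therefore suffices to bound the Bayes risk under the full prior. This prior is orthogonally invariant. We may thus drop $U,V$ and choose coordinates in which $x_j=\sqrt{\lambda_j}z_j$ for $j\le d$.

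**The posterior.** Reveal all polynomials $z\mapsto\xi'[s_j](Mz,z)$ to the estimator. They determine the observational distribution, and they are linear in the Gaussian arrays.

Coefficients of different monomials are independent. For $I\subseteq\{1,\dots,d\}$ of size $k$, the coefficients of $z^I=\prod_{j\in I}z_j$ in the polynomials $\xi_i'(Mz,z)$ of degree $k$ are also independent across $i$. Their variances are
$$k!\,d^{-k}(d/l)^{b_i}q_{a_i}(\lambda_I).$$
Let $A_d$ be $A$ with $l/d$ in place of $\tilde\gamma$. For $c\in P\mathcal G_k$, the posterior variance of the coefficient of $z^I$ in $\xi'[c]$ is therefore
$$v_I=k!\,d^{-k}\inf_{s\in\mathcal S(\psi)\cap\mathcal G_k}\|A_d(c-s)\|^2_{Q(\lambda_I)}.$$
The infimum is continuous in $(l/d,\lambda_I)$, and $Ac=c$. By (4) and (5), $\sum_Iv_I\to\langle c,(P-W)c\rangle$.

At a fresh point, the posterior variance of $\xi'[c](x)$ is $\sum_Iv_I(z^I)^2+o_P(1)$. The remainder comes from monomials with repeated variables. Since $v_I=O(d^{-k})$, the sum has variance $O(1/d)$, and hence the same limit.

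**The Bayes risk.** Draw two conditionally independent mechanisms from the posterior. The Bayes risk equals $\frac12\mathbb E\|F_1^{\rm do}(x)-F_2^{\rm do}(x)\|^2$. Given $x$, their causal features are jointly Gaussian. By the preceding computation and polarization, they converge to a standard pair $g,g'$ with cross-covariance $W$ on the causal coordinates.

Each mechanism has the rotation-invariant prior law, so (10) and (A4)(i) apply to both. The Bayes risk therefore tends to $\frac12\mathbb E\|\psi^{\rm do}(g)-\psi^{\rm do}(g')\|^2$, which is $R^*(\psi)$ by (2). ∎

**Necessity of $n/d^K\to\infty$.** Take the unconfounded model $y=\Phi(\xi'(x)+\varepsilon)$, with one Gaussian feature of type $(K,0)$ and standard normal noise. Here $R^*=0$. Reveal the coefficients of all monomials with repeated variables. The posterior precision matrix of the other $N=\binom dK$ coefficients has expected trace at most $N(Cd^K+n)$ for a constant $C$. By Jensen's inequality, the expected posterior variance of $\xi'(x)$ is at least $N/(Cd^K+n)$. If $n=O(d^K)$, two posterior draws of $\xi'(x)$ thus differ by a nonvanishing amount. They have bounded moments and the location family is injective, so the causal risk does not tend to zero.

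## C Proof of Theorem 10

Write $\mathcal S=\mathcal S(\psi^{\rm obs})$, and let $\psi^{\rm obs}_{\le D}$ keep the Hermite coefficients with $m\le D$. We first fix $K$ and $D$.

**Step 1: Sampling error.** We have $\hat w=Ew$ with $\|E-I\|=O_P(\sqrt{d/n})$. The generating function of the Hermite polynomials shows that $h_T(Ew)$ equals $h_{(E^T)^{\otimes k}T}(w)$ plus lower-order terms. In each of these terms, $T$ is contracted with at least one copy of $EE^T-I$. They occur only for $k\ge2$, and then $\|EE^T-I\|_F=O_P(d/\sqrt n)\to0$. Thus $h_T(\hat w)-h_T(w)$ tends to zero in every $L^p$ norm over $x$, in probability and uniformly over unit tensors of order at most $K$.

Next fix $\delta$ and condition on the first half of the sample. The function $p_\mu([\cdot])$ is bounded and Lipschitz. Its arguments are inner products of unit tensors with vectors of mean squared norm $O(d^K)$. Symmetrization and the vector contraction inequality (Maurer, 2016) bound the expected uniform deviation of $\hat c_\mu$, at each point of $[0,1]$, by $C_{K,D,\delta}\sqrt{d^K/n}$. By boundedness and integration over $[0,1]$, the deviation tends to zero in $\mathcal Y$, uniformly over frames.

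The iterated upper limit in $\delta$ and $d$ is attained along a sequence on which $\delta\to0$ as slowly as we wish. We may therefore assume that these deviations still vanish, and that $\|S_i\|_{\rm fl}/\delta\to0$ for every $i$. Pass to a subsequence on which they and the limits of Proposition 6 hold almost surely. Countable dense sets of $\omega$ and $\chi$ suffice for this.

The losses are bounded. By the reverse Fatou lemma, it is enough to bound their upper limits for a fixed realization.

**Step 2: The limiting objective.** Along a further subsequence, the selected frame has a fixed size $N$ and fixed orders, and $\langle T_j,S_i\rangle\to\langle t_j,e_i\rangle$ for vectors $t_j\in\mathcal G$ of pure degree. Bessel's inequality gives $\|t_j\|\le1$ and $B:=\sum_jt_jt_j^T\preceq I$.

The selected tensors are diffuse because $\delta\to0$. By Theorem 2, $(h_T,h_S)$ converges to a Gaussian pair $(s,g)$, where $s$ is standard and $\mathbb E[s_jg]=t_j$. Clipping has no effect in the limit. Proposition 6 then gives $\hat c_\mu\to\mathbb E[\psi^{\rm obs}(g)p_\mu(s)]$. By (2),
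$$\sum_\mu\|\hat c_\mu\|^2\to\mathcal J(B):=\langle\psi^{\rm obs}_{\le D},\Gamma(B)\psi^{\rm obs}_{\le D}\rangle.$$

Orthonormalized finite combinations of the $S_i$ of equal order at most $K$ are eventually admissible. Comparing with frames built from them, and using continuity of $\mathcal J$, we obtain
$$\mathcal J(B)-N/D\ \ge\ \mathcal J(\Pi_{\mathcal T'})-\dim\mathcal T'/D\tag{11}$$
for every graded $\mathcal T'\subseteq\bigoplus_{k\le K}\mathcal G_k$ of dimension at most $D$.

**Step 3: The selected features lie in $\mathcal S$.** Put $B'=\Pi_{\mathcal S}B\Pi_{\mathcal S}$ and $\mathcal T'=\operatorname{ran}B'$. Then $\mathcal J(B')=\mathcal J(B)$. Diagonalize $B'$ on $\mathcal T'$ with eigenvectors of pure degree and eigenvalues $\rho_j\in(0,1]$. If $c_\mu$ are the Hermite coefficients of $\psi^{\rm obs}$ in these coordinates, then
$$\mathcal J(B')=\sum_{|\mu|\le D}\|c_\mu\|^2\prod_j\rho_j^{\mu_j}\le\mathcal J(\Pi_{\mathcal T'}).$$
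Since $\dim\mathcal T'\le N$, (11) forces equality here and $\dim\mathcal T'=N$.

Suppose that $\rho_j<1$ for some $j$. Equality then requires $c_\mu=0$ whenever $\mu_j>0$. Removing the $j$-th eigenvector would preserve $\mathcal J$ and lower the penalty, which contradicts (11).

Hence $N=\operatorname{Tr}B'=\sum_j\|\Pi_{\mathcal S}t_j\|^2$, so every $t_j$ is a unit vector in $\mathcal S$. It follows that
$$\lim_{m\to\infty}\limsup_{d\to\infty}\Big\|T_j-\sum_{i\le m}\langle t_j,e_i\rangle S_i\Big\|=0.\tag{12}$$
The $t_j$ are thus an orthonormal basis of a graded subspace $\mathcal T\subseteq\mathcal S$. Define $L:\mathcal G\to\mathbb R^N$ by $(Lc)_j=\langle t_j,c\rangle$. Then $\hat\psi(Lg)$ converges to $\chi:=\Gamma(\Pi_{\mathcal T})\psi^{\rm obs}_{\le D}$.

**Step 4: Types and filter.** Work within one degree $k$. Polynomial approximation and $\|\hat\Sigma-\Sigma\|\to0$ show that $\omega(\hat\Sigma)-\omega(\Sigma)\to0$ in operator norm. By (12) and Proposition 6,
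$$\langle T_j,\omega(\hat\Sigma)T_{j'}\rangle\to\mathbb E_\lambda[\omega\langle t_j,Qt_{j'}\rangle],\qquad \langle T_j,\omega(\hat\Sigma)S_i\rangle\to\mathbb E_\lambda[\omega\langle t_j,Qe_i\rangle].\tag{13}$$

The support of $\nu$ contains two points, and a multilinear polynomial that vanishes on a product of two-point sets is zero. Hence $q_0,\dots,q_k$ are linearly independent in $L^2(\nu^{\otimes k})$. The system (8) is therefore invertible in the limit, and $\hat C_a\to LP_{a,k-a}L^*$.

The matrix $LQ(\lambda)L^*$ is uniformly positive definite on compact subsets of $(0,\infty)^k$. So $\Omega$ converges uniformly there to $q_kLPL^*(LQL^*)^{-1}$. Solving the least-squares problem in (5), and using $QP=q_kP$, gives
$$W_{\mathcal T}=\mathbb E_\lambda\big[q_k^2\,PL^*(LQL^*)^{-1}LP\big]\quad\text{on }\mathcal G_k.$$
Together with (13), this yields
$$G\to LW_{\mathcal T}L^*\preceq I,\qquad \langle T_j^\circ,S_i\rangle\to\langle t_j,W_{\mathcal T}e_i\rangle\quad\text{for causal }i.\tag{14}$$

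The filtered tensors are diffuse. Indeed, polynomial multipliers are finite sums of operators $\hat\Sigma^{m_1}\otimes\dots\otimes\hat\Sigma^{m_k}$, which preserve diffuseness. A uniformly small multiplier has a small effect in Euclidean norm, and hence also in $\|\cdot\|_{\rm fl}$.

**Step 5: The limiting loss.** Projection onto $\mathcal C$ only reduces the loss, so we omit it. By Theorem 2 and (14), the argument of $\hat\psi$ in Definition 9 converges to a standard Gaussian vector. Its cross-covariance with $Pg$ is $LW_{\mathcal T}$. Two copies of it with the same $x$ and independent $\eta$ have cross-covariance $LW_{\mathcal T}L^*$.

Proposition 6, formula (2) and $W_{\mathcal T}=W_{\mathcal T}P$ now show that the loss converges to
$$\|\psi^{\rm do}\|^2-2\langle\chi,\Gamma(W_{\mathcal T})\psi^{\rm obs}\rangle+\langle\chi,\Gamma(W_{\mathcal T})\chi\rangle.$$
Completing the square bounds this by
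$$\|\psi^{\rm do}\|^2-\langle\psi^{\rm do},\Gamma(W_{\mathcal T})\psi^{\rm do}\rangle+\|\psi^{\rm obs}-\chi\|^2.\tag{15}$$
Also $\hat P\to LPL^*$. If $\chi$ is not constant, it follows that
$$\hat\zeta\to\langle\chi,(I-\Gamma(P))\chi\rangle/\operatorname{Var}\chi.\tag{16}$$

**Step 6: Letting $K,D\to\infty$.** Take any sequence $(K,D)\to\infty$ and any corresponding subspaces $\mathcal T$ from Step 3. The function $\chi$ is an orthogonal projection of $\psi^{\rm obs}$, and $\|\chi\|^2=\mathcal J(\Pi_{\mathcal T})$. By (11),
$$\liminf\|\chi\|^2\ge\|\Gamma(\Pi_{\mathcal T'})\psi^{\rm obs}\|^2$$
for every finite-dimensional graded $\mathcal T'\subseteq\mathcal S$. Exhausting $\mathcal S$ gives $\chi\to\psi^{\rm obs}$.

In particular, $\big((I-\Pi_{\mathcal T})\otimes I^{\otimes(m-1)}\big)\psi^{\rm obs}_m\to0$ for every $m\ge1$. The set $\{t:\Pi_{\mathcal T}t\to t\}$ is a closed graded subspace that contains all contractions of the $\psi^{\rm obs}_m$. It therefore contains $\mathcal S$.

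Since $\mathcal T\subseteq\mathcal S$, dominated convergence in (5) gives $W_{\mathcal T}\to W$ weakly. Tensor powers of weakly convergent contractions converge weakly, so (15) tends to $R^*(\psi)$.

If $\psi$ is not constant, neither is $\psi^{\rm obs}$, because $\Gamma(A)$ is injective and fixes constants. The limit in (16) then tends to $\|\psi^{\rm obs}-\psi^{\rm do}\|^2/\operatorname{Var}\psi^{\rm obs}$. By Proposition 6 and the orthogonality of $\psi^{\rm do}$ and $\psi^{\rm obs}-\psi^{\rm do}$, this is also the limit of $\zeta$.

The subspaces $\mathcal T$ were arbitrary, so both conclusions are uniform over the realizations fixed in Step 1. Finally, $K\to\infty$ was used only to exhaust $\mathcal S$. By (4), $K$ may be held fixed if $\mathcal S(\psi)$ involves no larger degree. ∎
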